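# The optimal number of iterations of orthogonal matching pursuit for every restricted isometry constant

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study exact recovery of complex K-sparse signals from noiseless measurements by orthogonal matching pursuit (OMP). For $0<\delta<1$ and $0\le\eta\le\delta$, we identify the smallest constant $\alpha$ for which $\delta_1\le\eta$ and $\delta_{K+\lfloor\alpha K\rfloor}\le\delta$ guarantee recovery in $\lfloor\alpha K\rfloor$ iterations for all K. It is the value of an extremal problem for bounded analytic matrix functions, and it is at most half the constant of Chen, Liu and Chen (2022). We give explicit bounds on $\alpha$ for all $\delta$, and expansions with sharp correction terms as $\delta\to0$ and as $\delta\to1$.

**KEYWORDS** Compressed sensing; orthogonal matching pursuit; restricted isometry property; Toeplitz matrix; Schwarz–Pick lemma

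## 1. Introduction

Orthogonal matching pursuit (OMP) is a standard greedy method for the model

$$y=\Phi x,\tag{1}$$

in which $\Phi=[\phi_1,\dots,\phi_n]\in\mathbf C^{m\times n}$ is known and the support $T$ of $x\in\mathbf C^n$ has at most K elements. Table 1 states the algorithm. OMP never discards a column, so every wrong selection costs one more iteration.

**Table 1.** Orthogonal matching pursuit.

| | |
|---|---|
| Start | $k=0$, $r^0=y$, $T^0=\emptyset$, $\widehat x^0=0$ |
| While $r^k\ne0$ | increase $k$ by one |
| | choose $t^k$ maximizing $\lvert\langle r^{k-1},\phi_i\rangle\rvert$ over $i$, and put $T^k=T^{k-1}\cup\{t^k\}$ |
| | let $\widehat x^k$ minimize $\lVert y-\Phi u\rVert_2$ over $u$ supported in $T^k$ |
| | put $r^k=y-\Phi\widehat x^k$ |

Guarantees are usually stated through the restricted isometry property (RIP) of Candès and Tao (2005). The constant $\delta_k$ is the least $\delta\ge0$ such that

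$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2\tag{2}$$

whenever $u$ has at most $k$ nonzero entries. For recovery in K iterations, the sharp condition is $\delta_{K+1}<1/\sqrt{K+1}$ (Mo, 2015).

With more iterations, the bound on the isometry constant need not depend on K. Zhang (2011) proved that $30K$ iterations suffice if $\delta_{31K}\le1/3$. Foucart and Rauhut (2013) obtained $12K$ iterations for $\delta_{13K}<1/6$, and Cohen et al. (2017) simplified Zhang's argument. Livshitz and Temlyakov (2014) reached $(1+\epsilon)K$ iterations with high probability for random signals. Wang and Shim (2016) showed that $\lceil cK\rceil$ iterations suffice for all signals if $\delta_{\lfloor(c+1)K\rfloor}\le\delta$ and

$$c\ge-\frac{4(1+\delta)}{1-\delta}\ln\left(\frac12-\sqrt{\frac{\delta}{2+2\delta}}\right).\tag{3}$$

The closest earlier work, and the best published bound known to us, is Theorem 2.1 of Chen et al. (2022). It gives recovery in $\lfloor cK\rfloor$ iterations if $\delta_{K+\lfloor cK\rfloor}\le\delta$ and

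$$c=\frac{4(1+\delta_1)}{1-\delta}\ln\frac{2}{1-\delta}.\tag{4}$$

In this paper we replace (4) by the best possible constant, for every $\delta$ and every bound on $\delta_1$. The upper bound holds for each K, and we construct examples that attain it as $K\to\infty$. The constant is given by a variational formula, which we evaluate asymptotically at both ends of the range of $\delta$.

We use the following notation. The all-ones column vector is $\mathbf 1$, the indicator vector of a set $Z$ is $\mathbf 1_Z$, and $*$ is the conjugate transpose. Unmarked norms are Euclidean or operator norms. Let $\Pi=\{s:\operatorname{Re}s>0\}$. The Laplace transform of a bounded function $g$ on $[0,\infty)$ is $\hat g(s)=\int_0^\infty g(u)e^{-su}du$. For $\sigma>0$, the Poisson mean of a function on the imaginary axis is

$$E_\sigma f=\frac1\pi\int_{\mathbf R}f(i\omega)\frac{\sigma\,d\omega}{\sigma^2+\omega^2}.$$

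## 2. Main results

Fix $0<\delta<1$ and $0\le\eta\le\delta$. The number $\eta$ will bound $\delta_1$, so $\eta=0$ means unit columns and $\eta=\delta$ imposes no extra condition. Put

$$\tau=\sqrt{\frac{1-\delta}{1+\delta}},\qquad p=\frac{1+\eta}{1-\delta}.\tag{5}$$

**Definition 2.1:** A *filter* is a pair $(R,c)$ with the following properties.

- The function $R:\Pi\to\mathbf C^{d\times d}$ is analytic, and all singular values of $R(s)$ lie in $[1,1/\tau]$.
- The vector $c\in\mathbf C^d$ has unit norm.
- There is a bounded function $h=(h_1,\dots,h_d)$, called the *response*, such that

$$\frac{c^*R(s)}{1+s}=\hat h(s).\tag{6}$$

The *weights* of the filter are $w_j=\|h_j\|_\infty^2$. The filter is *admissible* if $\sum_jw_j\le p$. Its *cost* is the sum of $w_j$ over the support of $R(1)^{-1}c$.

Let $\rho$ be the infimum of the costs of admissible filters of all sizes $d$, and define

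$$\alpha=\alpha(\delta,\eta)=p/\rho.\tag{7}$$

**Theorem 2.1:** *Let $0<\delta<1$ and $0\le\eta\le\delta$.*

*(i) Let $K\ge1$ and $\kappa=\lfloor\alpha K\rfloor$. If $\delta_1\le\eta$ and $\delta_{K+\kappa}\le\delta$, then OMP recovers every K-sparse $x$ in (1) within $\kappa$ iterations.*

*(ii) Let $\alpha'<\alpha$. For all sufficiently large K, there are a complex matrix $\Phi$, with $\delta_1\le\eta$ and $\delta_k\le\delta$ for all $k$, and a K-sparse $x$ on which OMP needs more than $\alpha'K$ iterations.*

*Both statements hold however ties are broken.*

**Theorem 2.2:** *For all such $\delta$ and $\eta$,*

$$\frac{1+\eta}{1-\delta}\le\alpha\le\frac{1+\eta}{1-\delta}\cdot\frac4{(1+\tau)^2}.\tag{8}$$

*Moreover, uniformly in $\eta\in[0,\delta]$,*

$$\alpha=\frac{1+\eta}{1-\delta}\left(1+\frac{\delta^2}{\pi^2}\ln^2\frac1\delta+O\Big(\delta^2\ln\frac1\delta\Big)\right)\quad\text{as }\delta\to0,\tag{9}$$

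$$\alpha=\frac{1+\eta}{1-\delta}\left(4-\frac8\pi\,\tau\ln\ln\frac1\tau+O(\tau)\right)\quad\text{as }\delta\to1.\tag{10}$$

**Remark 2.1 (Performance of Theorem 2.1):** With $\eta=\delta_1$, the constant (4) equals $4p\ln(1+\tau^{-2})$. Since

$$\ln(1+\tau^{-2})\ge\frac2{1+2\tau^2}\ge\frac2{(1+\tau)^2},$$

our $\alpha$ is at most half of (4), and the required RIP order is smaller too. As $\delta\to0$, $\alpha$ tends to 1, whereas (3) and (4) tend to $4\ln2\approx2.77$. As $\delta\to1$, the ratio of $\alpha$ to (4) tends to zero. Table 2 gives some values.

**Table 2.** Iterations per unit of sparsity for $\eta=\delta_1=\delta$ (rounded).

| $\delta$ | 0.1 | 1/3 | 1/2 | 0.9 |
|---|---|---|---|---|
| Wang and Shim, (3) | 6.11 | 15.4 | 28.7 | 328 |
| Chen et al., (4) | 3.90 | 8.79 | 16.6 | 228 |
| Upper bound in (8) | 1.35 | 2.75 | 4.83 | 50.3 |
| Lower bound in (8) | 1.22 | 2 | 3 | 19 |

The matrices constructed for part (ii) are square. A direct sum with any wide matrix satisfying the hypotheses of part (i) gives an underdetermined example under those hypotheses, because the added columns are orthogonal to every residual.

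**Remark 2.2 (Main differences with the previous work):** Zhang (2011), Wang and Shim (2016) and Chen et al. (2022) divide a run into stages and estimate the residual at each stage. We encode the entire run in one analytic function and prove that asymptotically nothing is lost.

Several ingredients are borrowed. Conjugation by complex powers of a positive matrix is a standard device of complex interpolation. The representation (11) and the function $\Psi$ below are adapted from the description of the tetrablock by Abouhajar et al. (2007). The facts on Hardy spaces that we use can be found in Duren (1970).

## 3. Proof of the main theorems

### 3.1. Preliminaries

Call a function *regular* if it is analytic near the closed right half-plane, including the point $\infty$. We need three elementary facts.

- **(P.1)** Suppose that $R$ and $R^{-1}$ are bounded and analytic on $\Pi$. Then bounds on the singular values of $R$ extend from the imaginary axis to $\Pi$, by the maximum principle.
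- **(P.2)** If $\mu>\nu>0$, the coefficient of $z^k$ in $\hat g(\mu-\nu z)$ has modulus at most $\|g\|_\infty/\mu$. Indeed, it equals $\int_0^\infty g(u)e^{-\mu u}(\nu u)^k\,du/k!$.
- **(P.3)** If $f$ is regular, then $f(s)/(1+s)=\hat g(s)$ for a bounded continuous $g$ with $g(0)=f(\infty)$. This follows by Fourier inversion, since $(f(s)-f(\infty))/(1+s)=O(|s|^{-2})$.

Our lower bounds on the cost all use the next lemma.

**Lemma 3.1:** *Let a filter have cost $A^2$, with $A\ge0$. There are bounded analytic functions $U,V$ on $\Pi$, real on $(0,\infty)$, such that:*

- *$U(1)=1/V(1)\ge1$;*
- *$U(s)/(1+s)=\hat g(s)$ for a real $g$ with $|g|\le A$;*
- *for some bounded harmonic functions $\beta_1,\beta_2$, real on $(0,\infty)$,*

$$U=\tau^{-1}\beta_1+\beta_2,\qquad\overline V=\tau\beta_1+\beta_2,\qquad|\beta_1|+|\beta_2|\le1.\tag{11}$$

*In particular,*

$$A\ge\frac{\sigma}{1+\sigma}U(\sigma)\qquad(\sigma>0).\tag{12}$$

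**Proof:** Let $v$ be the normalization of $R(1)^{-1}c$, and put $U=c^*Rv$, $V=v^*R^{-1}c$ and $g=hv$. Then $V(1)=1/U(1)=\|R(1)^{-1}c\|\le1$, and $|g|\le A$ by the Cauchy–Schwarz inequality.

The two equations in (11) define harmonic functions $\beta_1,\beta_2$. A singular value decomposition of $R(s)$ gives $U=\sum_i\lambda_iz_i$ and $\overline V=\sum_i\lambda_i^{-1}z_i$, where $\sum_i|z_i|\le1$ and $\lambda_i\in[1,1/\tau]$. Each point $(\lambda_i,\lambda_i^{-1})$ lies in the triangle with vertices $(0,0)$, $(1/\tau,\tau)$ and $(1,1)$. This proves the inequality in (11).

Finally, replace each $f\in\{U,V,\beta_1,\beta_2\}$ by $(f(s)+\overline{f(\bar s)})/2$, and replace $g$ by $\operatorname{Re}g$. ■

**Proof of (8):** The scalar filter $R=1$, $c=1$ has response $e^{-u}$. It is admissible, so $\rho\le1$.

For the other bound, take any filter and apply Lemma 3.1. Since $|1-\beta_2|\ge|\beta_1|$,

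$$|1-V|^2-\tau^2|U-1|^2=(1-\tau^2)\big(|1-\beta_2|^2-|\beta_1|^2\big)\ge0.$$

Also $|V|\le1$. If $V(1)=1$, then $V\equiv U\equiv1$, and (12) gives $A\ge1$.

Otherwise $\Psi=\tau(U-1)/(1-V)$ is analytic, $|\Psi|\le1$, and $\Psi(1)=\tau U(1)\ge\tau$. Choose $\sigma$ with $(\sigma-1)/(\sigma+1)=\tau$. The Schwarz–Pick lemma gives $\Psi(\sigma)\ge0$, that is, $U(\sigma)\ge1$. By (12), $A\ge(1+\tau)/2$. Hence $\rho\ge(1+\tau)^2/4$. ■

### 3.2. Main idea

We pass between runs of OMP and filters in both directions. Roughly, $w_j/p$ is the fraction of columns needed to represent coordinate $j$ of a filter. Admissibility says that these fractions sum to at most one, and the cost counts the columns in the true support.

**Proposition 3.1:** *Let $\Phi$ have $N\ge1$ columns, with $\delta_1\le\eta$ and $\delta_N\le\delta$. Suppose that a run of OMP on a K-sparse signal selects all $N$ columns. Then there is an admissible filter of cost at most $pK/N$.*

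**Proposition 3.2:** *Suppose that an admissible filter has cost less than $\rho'$. Then the conclusion of Theorem 2.1(ii) holds with $\alpha'=p/\rho'$.*

Theorem 2.1 follows in two steps.

*Step 1: part (i).* Suppose that the residual is nonzero after $\kappa$ iterations. The set $T\cup T^\kappa$ has at most $K+\kappa$ elements, so (2) holds for all vectors supported in it. The first $\kappa$ iterations are also a valid run on this set of columns. Continue that restricted run.

A nonzero residual lies in the span of these columns, so each iteration selects a new one. The run therefore ends after some $N>\kappa$ iterations, and $T\subset T^N$ by linear independence. Proposition 3.1, applied to the columns in $T^N$, gives $\rho\le pK/N$. Thus $N\le\alpha K$, a contradiction.

Hence $r^k=0$ for some $k\le\kappa$. Applying (2) to $x-\widehat x^k$ gives $\widehat x^k=x$.

*Step 2: part (ii).* We may assume $\alpha'>0$. Apply Proposition 3.2 with $\rho'=p/\alpha'>\rho$. ■

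The expansions (9) and (10) are proved in Appendices 2 and 3.

### 3.3. Proof of Proposition 3.1

Order the columns as they are selected, and divide $\Phi$ and $y$ by $\sqrt{1-\delta}$. After a QR factorization we may take $\Phi=G$, an upper triangular matrix with singular values in $[1,1/\tau]$ and with $0<G_{kk}\le\sqrt p$.

The residual $r^{k-1}$ is then $y$ with its first $k-1$ entries set to zero. The greedy rule says that

$$\Big|\sum_{j=k}^l\bar y_jG_{jl}\Big|\le a_k:=|y_k|G_{kk}\qquad(k\le l),\tag{13}$$

and every $a_k$ is positive. Put

$$\theta_k=\max_{j\le k}\ln\frac1{a_j},\qquad D=\operatorname{diag}(e^{\theta_k}),\qquad R(s)=D^sGD^{-s},\qquad b=Dy.$$

Both $G$ and $G^{-1}$ are upper triangular, and $\theta_k$ is nondecreasing. Hence $R$ and $R^{-1}$ are bounded on $\Pi$. On the imaginary axis $D^s$ is unitary, so by (P.1) the singular values of $R$ lie in $[1,1/\tau]$. The vector $R(1)^{-1}b=Dx$ has at most K nonzero entries.

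The $l$th entry of $b^*R(s)/(1+s)$ is the Laplace transform of

$$u\longmapsto e^{\theta_l-u}\sum_{j=k}^l\bar y_jG_{jl},$$

where $k=k(u)$ is the least index with $\theta_k\ge\theta_l-u$. For this index, either $k=1$ or $\theta_k>\theta_{k-1}$. Thus $a_k=e^{-\theta_k}\le e^{u-\theta_l}$, and by (13) the displayed function has modulus at most one.

Finally,

$$\|b\|^2\ge\sum_k\frac{|y_k|^2}{a_k^2}=\sum_kG_{kk}^{-2}\ge\frac Np.$$

So each of the $N$ weights of the filter $(R,b/\|b\|)$ is at most $p/N$. It is admissible, and its cost is at most $pK/N$. ■

### 3.4. Proof of Proposition 3.2

We first put the filter into a normal form. The next lemma is proved in Appendix 1.

**Lemma 3.2:** *Suppose that an admissible filter has cost less than $\rho'$. Then there are a number $p'\in[1/(1-\delta),p]$, a number $a>0$, an integer $d\ge2$ and a vector $\xi\in\mathbf C^d$ with $|\operatorname{supp}\xi|<d\rho'/p$, for which the following holds. For every $\epsilon>0$ there is a regular $R$ such that:*

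- *the singular values of $R$ lie in $[1+a,1/\tau-a]$ on $\Pi$;*
- *$R(1)\xi=\mathbf 1$ and $R(\infty)=\sqrt{p'}\,I$;*
- *$\mathbf 1^*R(s)/(1+s)=\hat H(s)$, where all entries of $H$ have modulus at most $\sqrt{p'}(1+\epsilon/2)$.*

Fix $\epsilon\in(0,1)$ so small that

$$\frac{(1-\epsilon)(1+a)}{\sqrt{1+\epsilon^2/d}}>1,\qquad(1+\epsilon)(1/\tau-a)<1/\tau,\tag{14}$$

and take the corresponding $R$. We shall choose $q<1$ close to 1, and then a large number $L$ of blocks. Below, $o(1)$ refers to $q\to1$ and is uniform in $L$ and in all block indices.

*Step 1: discretization.* Put $\mu=(1+q^2)/(1-q^2)$ and $\nu=2q/(1-q^2)$. Then

$$\mu>\nu,\qquad\mu-\nu q=1,\qquad1+\mu-\nu z=(1+\mu)(1-qz).$$

With $J=\mathbf 1\mathbf 1^*/d$, define

$$R(\mu-\nu z)=\sum_{l\ge0}R_lz^l,\qquad B(z)=(I-\epsilon zJ)R(\mu-\nu z)=\sum_{l\ge0}B_lz^l.$$

Both series converge absolutely on the closed unit disc, and $B(q)\xi=(1-\epsilon q)\mathbf 1$.

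For $|z|=1$ and $z\ne1$, $R(\mu-\nu z)$ tends boundedly to $\sqrt{p'}I$ as $q\to1$. Parseval's identity gives $R_0=\sqrt{p'}I+o(1)$ and $\sum_{l\ge1}\|R_l\|^2=o(1)$. Consequently

$$B_0=\sqrt{p'}I+o(1),\qquad B_1=-\epsilon\sqrt{p'}J+o(1),\qquad\sum_{l\ge2}\|B_l\|^2=o(1).\tag{15}$$

Define row vectors $f_l$ and $b_l$ by

$$\sum_lf_lz^l=\frac{\mathbf 1^*R(\mu-\nu z)}{1-qz}=(1+\mu)\hat H(\mu-\nu z),\qquad\sum_lb_lz^l=\frac{\mathbf 1^*B(z)}{1-qz}.$$

By (P.2), $\|f_l\|_\infty\le\sqrt{p'}(1+\epsilon/2)+o(1)$. For $l\ge1$ we have $f_l-qf_{l-1}=\mathbf 1^*R_l=o(1)$ and $b_l=f_l-\epsilon f_{l-1}$. Thus $b_l=(1-\epsilon)f_l+o(1)$ for $l\ge1$, and

$$\begin{gathered}b_0=\sqrt{p'}\,\mathbf 1^*+o(1),\qquad b_1=\sqrt{p'}(1-\epsilon)\mathbf 1^*+o(1),\\ \|b_l\|_\infty\le\sqrt{p'}(1-\epsilon/2)+o(1)\quad(l\ge2).\end{gathered}\tag{16}$$

*Step 2: the matrix and the signal.* Let $G$ be the block upper triangular Toeplitz matrix with blocks $G_{kl}=B_{l-k}$ for $0\le k\le l<L$. Its norm is at most $\max_{|z|=1}\|B(z)\|$. Its inverse is the corresponding matrix for $B^{-1}$, which is also analytic on the closed disc. Hence the singular values of $G$ lie between $(1-\epsilon)(1+a)$ and $(1+\epsilon)(1/\tau-a)$.

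By (15), the squared column norms of $G$ are $p'+o(1)$ in block 0 and $p'(1+\epsilon^2/d)+o(1)$ in the other blocks. Obtain $\Phi$ by rescaling each column of $G$ to squared norm $(1-\delta)p'$, which lies in $[1,1+\eta]$. Then $\delta_1\le\eta$. By (14), $\delta_k\le\delta$ for all $k$ once $q$ is close to 1.

Let $y=G\,(q^k\xi)_{0\le k<L}$. Then $y=\Phi x$ for a vector $x$ with $L|\operatorname{supp}\xi|$ nonzero entries. The $k$th block of $y$ is

$$y_k=q^k\sum_{j<L-k}q^jB_j\xi=q^k(1-\epsilon q)\big(\mathbf 1+O_q(q^{L-k})\big),\tag{17}$$

where the implied constant does not depend on $k$ or $L$.

*Step 3: the run.* Suppose that OMP has selected exactly the blocks before block $k$, together with a proper subset $Z$ of block $k$. The residual vanishes on the earlier blocks and agrees with $y$ on the later ones. On block $k$, it is $y_k$ minus its projection onto the columns of $B_0$ indexed by $Z$.

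By (15) and (17), the correlations of this residual with block $k+l$ of $G$, divided by $q^k(1-\epsilon q)$, form the row vector

$$b_l-\mathbf 1_Z^*B_l+o(1)+O_q(q^{L-k}).$$

The last error is uniform in $l$, because $\sum_{j\le l}q^jq^{L-k-j}\|B_{l-j}\|\le q^{L-k}\sum_j\|B_j\|$. Up to these errors, (15) and (16) give:

- for $l=0$, every unselected column has correlation $\sqrt{p'}$;
- for $l=1$, every column has correlation $\sqrt{p'}(1-\epsilon+\epsilon|Z|/d)\le\sqrt{p'}(1-\epsilon/d)$;
- for $l\ge2$, every correlation has modulus at most $\sqrt{p'}(1-\epsilon/2)\le\sqrt{p'}(1-\epsilon/d)$.

Rescaling columns does not change the residual. Apart from a common factor, it multiplies the correlations by numbers between $(1+\epsilon^2/d)^{-1/2}-o(1)$ and $1+o(1)$. Moreover, $(1+\epsilon^2/d)^{-1/2}>1-\epsilon/d$.

We can therefore fix $q$ close to 1, and then an integer $L_0$ independent of $L$, so that every maximizing column lies in block $k$ whenever $k<L-L_0$. By induction, OMP makes at least $d(L-L_0)$ iterations.

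Take $L=\lfloor K/|\operatorname{supp}\xi|\rfloor$. Since $d/|\operatorname{supp}\xi|>p/\rho'$, the number of iterations exceeds $pK/\rho'$ for all large K. ■

## 4. Conclusion

For noiseless complex measurements with $\delta_1\le\eta$ and $\delta_{K+\lfloor\alpha K\rfloor}\le\delta$, the worst-case number of OMP iterations is at most $\alpha(\delta,\eta)K$ for every K, and it is asymptotic to this value as $K\to\infty$. For example, $\delta=1/2$ requires at most $4.83K$ iterations. For unit columns and small $\delta$, the optimal constant is

$$1+\delta+\pi^{-2}\delta^2\ln^2(1/\delta)+O(\delta^2\ln(1/\delta)).$$

We have no closed form for $\alpha$ at intermediate values of $\delta$. We also leave open whether real matrices have exactly the same optimal constant.

## Appendices

### Appendix 1. Proof of Lemma 3.2

We modify the given filter $(R,c)$ in six steps. In each of the first three, $b>0$ is a new, sufficiently small number.

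*Step 1: strict admissibility.* Replace $R$ by $R\oplus1$ and $c$ by $(\sqrt{1-b}\,c,\sqrt b)$. The total weight is now at most $(1-b)p+b<p$, and the cost is still less than $\rho'$. Steps 2 and 3 preserve both strict inequalities.

*Step 2: regularity.* The map $M(s)=(s+b)/(1+bs)$ fixes 1 and sends the closed half-plane, with $\infty$, into a compact subset of $\Pi$. Replace $R$ by the regular function $R\circ M$. With $z=1/(1+bs)$, the transform of the new response is

$$(1+b)\,z\,\hat h\big(b^{-1}-(b^{-1}-b)z\big).$$

The powers $z^{k+1}$, $k\ge0$, are the transforms of the nonnegative functions $b^{-1}(u/b)^ke^{-u/b}/k!$, whose sum is $1/b$. By (P.2), each $\|h_j\|_\infty$ grows by a factor of at most $1+b$.

*Step 3: strict singular value bounds.* There is a regular $X$ such that

$$X+X^*=\tau^{-1}(RR^*)^{-1}-I\quad\text{on the imaginary axis}.$$

To find it, map $\Pi$ onto the unit disc. The right side becomes a Hermitian real-analytic function on the circle, so its Fourier coefficients $Y_j$ decay geometrically. Take $X=Y_0/2+\sum_{j\ge1}Y_jz^j$.

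On the axis, $\widetilde R=(I+bX)R$ satisfies

$$\widetilde R^*\widetilde R=(1-b)R^*R+b\tau^{-1}I+O(b^2).$$

Since $1<\tau^{-1}<\tau^{-2}$, (P.1) shows that the singular values of $\widetilde R$ lie in a compact subinterval of $(1,1/\tau)$. Replace $R$ by $\widetilde R$, and $c$ by the normalization of $\widetilde R(1)R(1)^{-1}c$. The support that defines the cost is unchanged. By (P.3), the response changes by $O(b)$ uniformly.

If $\eta<\delta$, put $p'=p$. If $\eta=\delta$, take $p'$ slightly smaller than $p$. In both cases we can ensure that

$$\frac1{1-\delta}\le p'<\tau^{-2},\qquad\sum_jw_j<p',\qquad\frac{\text{cost}}{p'}<\frac{\rho'}p.$$

*Step 4: equalizing the weights.* For a large integer $d$, put $n_j=\lfloor dw_j/p'\rfloor+1$, so that $\sum_jn_j\le d$. Choose disjoint sets $I_j\subset\{1,\dots,d\}$ of sizes $n_j$, and let $W$ be the isometry with columns $n_j^{-1/2}\mathbf 1_{I_j}$. Replace the filter by

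$$\big(WRW^*+\sqrt{p'}(I-WW^*),\ Wc\big).$$

Its response is $hW^*$, whose entries have modulus at most $\sqrt{p'/d}$. The support that defines its cost has fewer than $d\rho'/p$ elements if $d$ is large.

Multiplying $R$ and $c$ on the left by the same unitary matrix changes neither the response nor $R(1)^{-1}c$. We may thus assume $c=\mathbf 1/\sqrt d$. Multiplying $R$ on the right by a diagonal unitary matrix, we may also assume that $v_0=\mathbf 1^*R(\infty)$ has nonnegative entries.

Put $\xi=R(1)^{-1}\mathbf 1$, and write $\mathbf 1^*R(s)/(1+s)=\hat H_0(s)$. Then $\|H_0(u)\|_\infty\le\sqrt{p'}$ for all $u$, and $H_0(0)=v_0$ by (P.3).

*Step 5: a path from $R(\infty)$ to $\sqrt{p'}I$.* Let $\mathcal G$ be the set of matrices $\Gamma$ with singular values in $(1,1/\tau)$ and with $\|\mathbf 1^*\Gamma\|_\infty\le\sqrt{p'}$. We join the two matrices inside $\mathcal G$.

Start with the pair $(P,v)=(R(\infty)R(\infty)^*,v_0)$. First move $P$ linearly to $(\|v_0\|^2/d)I$, keeping $v$ fixed. Then move $v$ linearly to $\sqrt{p'}\mathbf 1^*$, keeping $P=(\|v\|^2/d)I$. In the second stage $\|v\|$ is nondecreasing. So throughout both stages the spectrum of $P$ lies in $(1,\tau^{-2})$, and $\|\mathbf 1^*P^{1/2}\|=\|v\|$.

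Paths on the unit sphere lift to the unitary group. We can therefore choose a continuously varying unitary $Q$ with $\mathbf 1^*P^{1/2}Q=v$, starting from the polar decomposition $R(\infty)=P^{1/2}Q$.

The path $P^{1/2}Q$ stays in $\mathcal G$ and ends at $\sqrt{p'}Q$ with $\mathbf 1^*Q=\mathbf 1^*$. The unitary matrices fixing $\mathbf 1$ form a connected group, so the path can be continued in $\mathcal G$ to $\sqrt{p'}I$.

*Step 6: changing the value at infinity.* Choose $a>0$ so that the singular values of $R$, and those along the path, lie in $[1+3a,1/\tau-3a]$. Choose points $\Gamma_0=R(\infty),\Gamma_1,\dots,\Gamma_N=\sqrt{p'}I$ on the path with $\|\Gamma_j-\Gamma_{j-1}\|\le a$. For large $\Omega$, put

$$R_\Omega(s)=R(s)+\sum_{j=1}^N\zeta_j(s)(\Gamma_j-\Gamma_{j-1}),\qquad\zeta_j(s)=\frac{s-1}{s+\Omega^j}.$$

This function is regular, with $R_\Omega(1)=R(1)$ and $R_\Omega(\infty)=\sqrt{p'}I$.

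Let $\Omega\to\infty$, with $s\in\Pi$. For $|s|\le\Omega^{1/2}$ we have $R_\Omega(s)=R(s)+o(1)$. For $\Omega^{j-1/2}\le|s|\le\Omega^{j+1/2}$, with no upper limit when $j=N$, we have

$$R_\Omega(s)=\Gamma_{j-1}+\zeta_j(s)(\Gamma_j-\Gamma_{j-1})+o(1).$$

These estimates are uniform, and $|\zeta_j|\le1$. Hence the singular values of $R_\Omega$ lie in $[1+a,1/\tau-a]$ for large $\Omega$.

By partial fractions, $\mathbf 1^*R_\Omega(s)/(1+s)$ is the transform of

$$H(u)=H_0(u)+\sum_{j=1}^Ne^{-\Omega^ju}\,\mathbf 1^*(\Gamma_j-\Gamma_{j-1})+O(1/\Omega).$$

For $u\ge\Omega^{-1/2}$ this is $H_0(u)+o(1)$. For $u\le\Omega^{-1/2}$ we have $H_0(u)=\mathbf 1^*\Gamma_0+o(1)$. Since $e^{-\Omega^ju}$ is nonincreasing in $j$, $H(u)$ is then within $o(1)$ of a convex combination of the vectors $\mathbf 1^*\Gamma_j$. In both cases $\|H(u)\|_\infty\le\sqrt{p'}+o(1)$, uniformly in $u$.

Only $\Omega$ has to depend on $\epsilon$, so the lemma follows. ■

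### Appendix 2. Proof of (9)

Put $\epsilon=\ln(1/\tau)=\delta+O(\delta^3)$, $t=\epsilon/2$ and $\ell=\ln(1/\epsilon)$. It suffices to show that

$$\sqrt\rho=1-\frac{\epsilon^2\ell^2}{2\pi^2}+O(\epsilon^2\ell).\tag{A1}$$

All implied constants in this appendix and the next are absolute.

**Lower bound on the cost.** Apply Lemma 3.1 to a filter with $A\le1$. Put $\Delta=1-\operatorname{Re}(\beta_1+\beta_2)\ge0$. By (11),

$$W:=\tfrac12(e^{-t}U+e^tV)=\cosh t\,\operatorname{Re}(\beta_1+\beta_2)+i\sinh t\,\operatorname{Im}(\beta_1-\beta_2).$$

Since $|\beta_1+\bar\beta_2|\le1$, every value of $W$ has the form $\cos(a+ib)$ with $a,b$ real and $|b|\le t$. For such a value,

$$|1-W|-\operatorname{Re}(1-W)=(\cosh b-1)(1+\cos a)\le\theta^2,\qquad\theta=2\sinh(t/2).$$

The parabolic region $\{z:|z|-\operatorname{Re}z<\theta^2\}$ equals $\{\zeta^2/2:|\operatorname{Im}\zeta|<\theta\}$. The unit disc is mapped conformally onto it by

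$$f(v)=\frac{2\theta^2}{\pi^2}\ln^2\frac{1+\sqrt v}{1-\sqrt v},$$

which is increasing on $(-1,1)$ and vanishes at 0.

Since $U(1)V(1)=1$, we have $1-W(1)\le0$. The Schwarz–Pick lemma, applied to $f^{-1}(1-W)$, gives $1-W(\sigma)\le f\big((\sigma-1)/(\sigma+1)\big)$ for $\sigma\ge1$. This also holds if $W$ is constant. On the positive axis $W=(1-\Delta)\cosh t$, so

$$\Delta(\sigma)\le\frac{2\theta^2}{\pi^2}\ln^2(2+2\sigma)+O(\epsilon^2)\qquad(\sigma\ge1).$$

With $\sigma_0=\epsilon^{-1}$ and $\sigma_1=\epsilon^{-3}$, it follows that

$$\Delta(\sigma_0)\le\frac{\epsilon^2\ell^2}{2\pi^2}+O(\epsilon^2\ell),\qquad\Delta=O(\epsilon^2\ell^2)\ \text{ on }[\sigma_0,\sigma_1].\tag{A2}$$

We next show that $\Delta$ changes little on $[\sigma_0,\sigma_1]$. On the positive axis,

$$U=1-\Delta+(e^\epsilon-1)\beta_1.\tag{A3}$$

By (12), $U(\sigma)\le1+1/\sigma$. Hence $\beta_1(\sigma)\le1/(\epsilon\sigma)+O(\epsilon\ell^2)$ on $[\sigma_0,\sigma_1]$.

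Inequality (11) gives $|\beta_1|\le\operatorname{Re}\beta_1+\Delta$ on $\Pi$. Therefore

$$2\operatorname{Re}\beta_1+\Delta\ge0,\qquad(\operatorname{Im}\beta_1)^2\le\Delta\,(2\operatorname{Re}\beta_1+\Delta).\tag{A4}$$

The analytic function $Y=(U+V)/2$ has $\operatorname{Re}Y=1-\Delta+O(\epsilon^2)$ and $\operatorname{Im}Y=\sinh\epsilon\,\operatorname{Im}\beta_1$. The Schwarz integral formula gives $|\sigma Y'(\sigma)|\le E_\sigma|\operatorname{Im}Y|$. Both factors on the right of the second inequality in (A4) are harmonic, so the Cauchy–Schwarz inequality yields, on $[\sigma_0,\sigma_1]$,

$$|\sigma Y'(\sigma)|\le\sinh\epsilon\,\sqrt{\Delta(\sigma)\big(2\beta_1(\sigma)+\Delta(\sigma)\big)}=O\Big(\epsilon^2\ell\big((\epsilon\sigma)^{-1/2}+\sqrt\epsilon\,\ell\big)\Big).$$

Integrating against $d\sigma/\sigma$ gives $\Delta(\sigma_1)=\Delta(\sigma_0)+O(\epsilon^2\ell)$.

By (A3) and (A4), $U(\sigma_1)\ge1-(1+O(\epsilon))\Delta(\sigma_1)$. Now (12) at $\sigma_1$, together with (A2), proves the lower bound in (A1).

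**An admissible filter.** Put $\Omega=1/(2\epsilon)$ and $z=\Omega/(s+1+\Omega)$, and define

$$b=tz,\qquad\varphi=\frac\epsilon\pi\big(-\ln(1-z)-z\big),\qquad R=e^b\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}.$$

The singular values of $R$ are $\exp(\operatorname{Re}b\pm\operatorname{Im}\varphi)$. The point $z$ lies in the disc $|z-1/2|<1/2$. On the boundary of this disc, $1-z=e^{i\psi}\cos\psi$ with $|\psi|\le\pi/2$. For $0\le\psi<\pi/2$,

$$|\operatorname{Im}\varphi|=\frac{2t}\pi(\psi-\sin\psi\cos\psi)\le t\sin^2\psi=\operatorname{Re}b.$$

The inequality holds because the difference of its two sides vanishes at $0$ and $\pi/2$, and first increases and then decreases. Symmetry and the maximum principle for bounded harmonic functions give $|\operatorname{Im}\varphi|\le\operatorname{Re}b\le t$ inside the disc. Thus the singular values of $R$ lie in $[1,1/\tau]$.

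Let $\varphi_1$ be the value of $\varphi$ at $s=1$, so that $\varphi_1=\epsilon(\ell+O(1))/\pi$. Let $c$ be the normalized first column of $R(1)$. Then the cost is $w_1$, and

$$c^*R=e^b\big(\cos(\varphi-\varphi_1),\ \sin(\varphi-\varphi_1)\big).$$

For $k\ge1$, $z^k$ is the transform of $\Omega^ku^{k-1}e^{-(\Omega+1)u}/(k-1)!$. Hence $b$ and $\varphi$ are transforms of nonnegative functions bounded by $t\Omega=1/4$ and $\epsilon\Omega/\pi=1/(2\pi)$, respectively. The sum $M$ of their integrals is $O(\epsilon\ell)$.

Expanding in convolution powers gives $e^{b\pm i\varphi}=1+\hat k_\pm$. For small $\epsilon$,

$$\|k_\pm\|_\infty\le\Big(\frac14+\frac1{2\pi}\Big)e^M\le\frac12,\qquad\|k_\pm\|_1\le e^M-1=O(\epsilon\ell).$$

It follows that

$$|h_1(u)|\le e^{-u}\cos\varphi_1+\tfrac12(1-e^{-u})\le\cos\varphi_1,\qquad|h_2(u)|=O(\epsilon\ell).$$

For small $\delta$, the total weight is at most $1+O(\epsilon^2\ell^2)\le1/(1-\delta)\le p$. So the filter is admissible and $\sqrt\rho\le\cos\varphi_1$. This proves (A1). ■

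### Appendix 3. Proof of (10)

It suffices to show that

$$\sqrt\rho=\frac12+\frac\tau{2\pi}\ln\ln\frac1\tau+O(\tau).\tag{A5}$$

**Lower bound on the cost.** Apply Lemma 3.1 and write $A=1/2+\gamma$. By (12), $\gamma\ge0$, and we may assume $\gamma\le\sqrt\tau$.

From (11), $\operatorname{Re}V\le1-(1-\tau)|\beta_1|$ and $|\beta_1|\ge\tau(|U|-1)$. Also $1-V(1)\le U(1)-1\le2\gamma$. Taking Poisson means gives

$$2\gamma\ge\tau(1-\tau)\big(E_1|U|-1\big).\tag{A6}$$

Put $L=\frac12\ln(1/\tau)$. We have $0\le A-g\le2A$ and

$$\int_0^\infty(A-g)e^{-u}du=A-U(1)/2\le\gamma\le e^{-L}.$$

For $0<\sigma\le1$, splitting the Laplace integral of $A-g$ at $u=L$ gives

$$\hat g(\sigma)\ge\frac A\sigma-e^{-\sigma L}-\frac{2A}\sigma e^{-\sigma L}\ge\frac A\sigma\big(1-4e^{-\sigma L}\big).$$

The Fejér–Riesz inequality states that $\int_{-1}^1|f(v)|\,dv\le\frac12\int_0^{2\pi}|f(e^{i\psi})|\,d\psi$ for $f$ in the Hardy space $H^1$ of the disc (Duren, 1970, Theorem 3.13). With $v=(s-1)/(s+1)$, it yields

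$$E_1|U|\ge\frac2\pi\int_0^\infty\frac{|U(\sigma)|}{(1+\sigma)^2}d\sigma\ge\frac{2A}\pi\int_{1/L}^1\frac{1-4e^{-\sigma L}}{\sigma(1+\sigma)}d\sigma\ge\frac{\ln L}\pi-O(1).$$

Together with (A6), this proves the lower bound in (A5).

**An admissible filter.** Now put $L=\ln(1/\tau)$, with $\tau$ small. Let $g_0$ equal 1 on $[0,L]$, decrease linearly to 0 on $[L,2L]$, and vanish afterwards. Then

$$\hat g_0(s)=\frac1s-\frac{e^{-Ls}-e^{-2Ls}}{Ls^2},\qquad|\hat g_0|\le2L,\qquad|s\hat g_0|\le2.$$

For a number $A\in[1/2,1/2+\tau L]$ to be chosen, define

$$U=A(1+s)\hat g_0,\qquad B=\frac1{\sqrt{2(s+1/L)}}+3+\frac{3\sqrt L}{1+Ls}.$$

On $\Pi$ we have $\operatorname{Re}B\ge3$ and $|B|^2=O(L)$. For $s=i\omega$, the three terms of $B$ lie in one quadrant, so

$$|B|^2\ge\frac1{2|s+1/L|}+9+\frac{9L}{1+L^2\omega^2}\ge|U|+1.\tag{A7}$$

To check the last inequality for $|\omega|\le1/L$, use $|U|+1\le2L+3$. For $|\omega|>1/L$, use

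$$|U|+1\le\frac A{|\omega|}+\frac2{L\omega^2}+3\le\frac1{2|s+1/L|}+\frac5{2L\omega^2}+3+\tau L^2.$$

Moreover,

$$E_1|B|^2=E_1\frac1{2|s+1/L|}+O(1)=\frac{\ln L}\pi+O(1).\tag{A8}$$

Indeed, every other term in the expansion of $|B|^2$ is bounded by a constant multiple of

$$1+|\omega|^{-1/2}+\frac L{1+L^2\omega^2}+L^{-1/2}|s+1/L|^{-3/2},$$

and this function has Poisson mean $O(1)$.

Let $V$ be the outer function with $V(1)>0$ and $|V|^2=1-2\tau|B|^2-\tau^2|B|^4$ on the axis. It does not depend on $A$. By (A8),

$$\ln V(1)=E_1\ln|V|=-\frac\tau\pi\ln L+O(\tau).$$

Since $\hat g_0(1)=1-O(\tau)$, the choice

$$A=\frac1{2\hat g_0(1)V(1)}=\frac12+\frac\tau{2\pi}\ln L+O(\tau)$$

lies in the permitted interval and gives $U(1)V(1)=1$. Set

$$R=\begin{pmatrix}U&B/\sqrt\tau\\(UV-1)/(B\sqrt\tau)&V/\tau\end{pmatrix},\qquad c=\begin{pmatrix}1\\0\end{pmatrix}.$$

This matrix is bounded and analytic, with determinant $1/\tau$. By (A7) and $|V|\le1$, its squared Frobenius norm on the axis is at most

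$$\tau^{-2}\big(\tau^2|B|^4+2\tau|B|^2+|V|^2\big)=\tau^{-2}.$$

Its two singular values have product $1/\tau$, so both lie in $[1,1/\tau]$. By (P.1), the same holds on $\Pi$.

The matrix $R(1)$ is upper triangular, so the cost is $w_1=\|Ag_0\|_\infty^2=A^2$. The function $B-3$ is the transform of

$$e^{-u/L}\big((2\pi u)^{-1/2}+3L^{-1/2}\big),$$

whose convolution with $e^{-u}$ is bounded by an absolute constant. Hence $w_2=O(1/\tau)$.

Since $p\ge1/(1-\delta)=(1+\tau^{-2})/2$, the filter is admissible for small $\tau$. Thus $\sqrt\rho\le A$, which proves (A5). ■
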